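# Homotopy Types of Solution Sets in Convex Vector Optimization w.r.t. Relatively Solid Cones

Claude

*Autonomous unpublished manuscript*

**Abstract**

Weak efficiency and Henig proper efficiency can be defined through the intrinsic core, which makes them meaningful for ordering cones that are neither solid nor closed. We ask which shapes the resulting solution sets can have in convex problems. The cone is assumed to be relatively solid and convex with pointed algebraic closure, and the image set to be finite dimensional, compact and convex. Then the sets of (weakly, properly) efficient points are path connected. For non-solid cones, we show that one algebraic condition is necessary and sufficient for these sets to be always Čech acyclic, and a stronger one for them to be always contractible. For weak efficiency, the stronger condition is strict convexity of the cone. If it fails and the cone has infinite codimension, then every connected compact polyhedron occurs as a solution set up to weak homotopy equivalence. If the weaker condition fails too, which is possible only for Pareto efficiency, then every such polyhedron occurs up to homotopy equivalence, with a semialgebraic image set. The method also applies to the natural ordering cone. The weak Pareto set of a compact convex set in $\mathbb R^4$ need not be simply connected, and in $\mathbb R^9$ its fundamental group can be any finitely presented group.

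**Keywords** Vector optimization · Intrinsic core · Weak Pareto efficiency · Henig proper efficiency · Contractibility · Homotopy type

**Mathematics Subject Classification** 90C29 · 90C48 · 52A05 · 55P15

## 1 Introduction

Many ordering cones in vector optimization have an empty core but a nonempty intrinsic core. Weak efficiency based on the intrinsic core is studied, for instance, by Adán and Novo [1] and Bao and Mordukhovich [2]. Günther, Khazayel and Tammer [5] extended the proper efficiency of Henig [7] in the same spirit, by admitting dilating cones that are only relatively solid (see also Zhou, Yang and Peng [17]). They obtained linear scalarization results for these concepts, and their framework does not require the ordering cone to be closed.

For closed pointed cones, the efficient set of a convex problem is known to be topologically simple. Peleg [13] proved that the Pareto set of a closed convex set in $\mathbb R^n$ is contractible when it is nonempty. Contractibility for more general cones and spaces is treated by Luc [9,10] and Zheng [16], and arcwise connectedness by Makarov and Rachkovski [11] and Ginchev [4]. For classical weak efficiency, Luc [9] showed under suitable hypotheses that the solution set is arcwise connected, and that it is a retract of the image set exactly when it is locally contractible. A recent connectedness theorem without boundedness is due to Hieu [8].

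This leads to the following question: *for which cones are the solution sets of [5] contractible in every convex problem, and what can they look like for the other cones?* We are not aware of an earlier treatment of it.

We consider relatively solid convex cones $K$ whose algebraic closure $\overline K$ is pointed, and finite dimensional compact convex image sets. To each solution concept we attach a set $N$ of improving directions. It is $K\setminus\{0\}$ for Pareto efficiency and $\operatorname{icor}K$ for weak efficiency. For both Henig concepts, it consists of the vectors on which all strictly positive functionals are positive, provided that such functionals exist. The answer depends on two conditions:

$$N+\overline K\subseteq N, \tag{N1}$$

$$a+b\in N\quad\text{for all linearly independent } a,b\in\overline K. \tag{N2}$$

If $K$ is not solid, then the solution sets are always acyclic exactly when (N1) holds, and always contractible exactly when (N2) holds. Once a condition fails, every connected compact polyhedron appears, as long as the codimension of $K$ is large enough. It appears up to weak homotopy equivalence if only (N2) fails, and up to homotopy equivalence if (N1) fails. Thus the weakly efficient sets w.r.t. $\mathbb R^2_+\times\{0\}^m$ are contractible for every $m$, while those w.r.t. $\mathbb R^3_+\times\{0\}^6$ have arbitrary finitely presented fundamental groups.

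The paper is organized as follows. Section 2 collects the solution concepts and the topological tools. In Sect. 3, we prove the sufficiency of (N1) and (N2). Section 4 contains two constructions over polyhedra, which we convert into convex problems in Sect. 5. There we prove the classification (Theorem 5.1) and the result for the natural ordering cone (Theorem 5.2). Section 6 lists what remains open.

## 2 Preliminaries

### 2.1 Convex Cones

Let $E$ be a real linear space with algebraic dual $E'$ and convex core topology $\tau_c$. This topology is the Euclidean one on finite dimensional subspaces. As in [5], cor, icor and acl denote the core, the intrinsic core and the algebraic closure, and $C^+$ denotes the dual cone of $C$.

Let $C$ be a relatively solid convex cone that is not a linear subspace. By [5, Sec. 2] and the bipolar theorem, $\operatorname{acl}C$ is a convex cone in $\operatorname{span}C$ that equals the $\tau_c$-closure of $C$, we have $0\notin\operatorname{icor}C$, and

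$$\operatorname{acl}C+\operatorname{icor}C=\operatorname{icor}C,\qquad \operatorname{acl}C=\{y\in E\mid \forall x'\in C^+:\ x'(y)\ge0\}. \tag{1}$$

Separating $C$ from a point by [5, Prop. 2.2] gives

$$\forall y\in\operatorname{acl}C\setminus\operatorname{icor}C\ \ \exists x'\in C^+:\quad x'(y)=0\ \text{ and }\ x'>0\text{ on }\operatorname{icor}C. \tag{2}$$

Our standing assumption is that

$$K\ne\{0\}\text{ is a relatively solid convex cone and }\overline K:=\operatorname{acl}K\text{ is pointed.} \tag{3}$$

We put $\operatorname{codim}K:=\dim(E/\operatorname{span}K)$, so $K$ is solid exactly when $\operatorname{codim}K=0$. A functional in $K^+$ that vanishes at a sum of two elements of $\overline K$ vanishes at both. Hence (2) yields

$$a,b\in\overline K,\quad a+b\notin\operatorname{icor}K\quad\Longrightarrow\quad\operatorname{span}\{a,b\}\cap\operatorname{icor}K=\emptyset. \tag{4}$$

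Finally, let $K^\&:=\{x'\in E'\mid x'>0\text{ on }K\setminus\{0\}\}$.

### 2.2 Solution Concepts

We work in the image space. Let $\mathcal A$ be the family of nonempty compact convex subsets of finite dimensional subspaces of $E$. For $A\in\mathcal A$, put

$$\begin{aligned}\operatorname{Eff}(A,K)&:=\{y\in A\mid A\cap(y-K\setminus\{0\})=\emptyset\},\\ \operatorname{WEff}(A,K)&:=\{y\in A\mid A\cap(y-\operatorname{icor}K)=\emptyset\}.\end{aligned}$$

A generalized dilating cone is a convex cone $C$, not a linear subspace, with $K\setminus\{0\}\subseteq\operatorname{icor}C$. The extended Henig set $\operatorname{PEff}(A,K)$ is the union of the sets $\operatorname{WEff}(A,C)$ over all such $C$. The classical Henig set $\operatorname{PEff}_c(A,K)$ is the union over the solid ones (see [5, Lem. 4.3 and 4.4]). For $A=f[\Omega]$, these four sets are the images under $f$ of the solution sets in [5]. We have

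$$\operatorname{PEff}_c(A,K)\subseteq\operatorname{PEff}(A,K)\subseteq\operatorname{Eff}(A,K)\subseteq\operatorname{WEff}(A,K),$$

and, by [5, Th. 5.1],

$$\operatorname{argmin}_A x'\subseteq\operatorname{PEff}_c(A,K)\quad\text{for all }x'\in K^\&. \tag{5}$$

From now on, $(\operatorname{Sol},N)$ denotes any one of the following pairs:

- $\operatorname{Sol}=\operatorname{Eff}$ and $N=K\setminus\{0\}$;
- $\operatorname{Sol}=\operatorname{WEff}$ and $N=\operatorname{icor}K$;
- $\operatorname{Sol}\in\{\operatorname{PEff},\operatorname{PEff}_c\}$ and $N=\{y\in E\mid\forall x'\in K^\&:\ x'(y)>0\}$.

In the last case we assume $K^\&\ne\emptyset$, since otherwise both Henig sets are empty [5, Lem. 4.4]. In every case, $N$ contains $\operatorname{icor}K$ and is stable under multiplication by positive numbers.

**Lemma 2.1** *Let $K$ satisfy (3).*

1° *Condition (N1) holds for $\operatorname{WEff}$, $\operatorname{PEff}$ and $\operatorname{PEff}_c$.*

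2° *Let $N=K\setminus\{0\}$, $q\in N$, $r\in\overline K$ and $q+r\notin N$. Then $q,r$ are linearly independent, and $\alpha q+\beta r\notin N$ whenever $0\le\alpha\le\beta$.*

3° *For each solution concept, (N2) implies (N1).*

*Proof* Assertion 1° follows from (1) and $K^\&\subseteq K^+$. In 2°, a relation $r=\lambda q$ would force $\lambda\ge0$ by pointedness, hence $q+r\in N$. If $\alpha q+\beta r\in N$, then $\beta>0$, and adding $(\beta-\alpha)q$ gives $\beta(q+r)\in N$, a contradiction. Assertion 3° follows from 1° and 2°. □

### 2.3 Tools from Topology

A nonempty space is called *acyclic* if its reduced integral Čech cohomology vanishes. It is *weakly contractible* if it is path connected and all its homotopy groups vanish. A *weak equivalence* is a continuous map that induces bijections on path components and on all homotopy groups. The symbol $H_1$ refers to integral singular homology.

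Semialgebraic sets are locally contractible by the triangulation theorem [3, Ch. 9]. They are therefore absolute neighborhood retracts (ANRs) and have the homotopy type of CW complexes [14, Ch. 6]. In particular, their Čech and singular cohomology agree, and a weak equivalence between two of them is a homotopy equivalence. We need three further known facts.

**Proposition 2.1**

1° *A closed continuous surjection between metrizable spaces whose fibers are homeomorphic to compact convex sets in a Euclidean space induces isomorphisms in Čech cohomology.*

2° *If both spaces are separable ANRs, then such a map is a homotopy equivalence.*

3° *If $Z$ is the union of open sets $U_0,U_1$, and the inclusion $U_0\cap U_1\to U_0$ is a weak equivalence, then so is the inclusion $U_1\to Z$.*

Here 1° is a case of the Vietoris–Begle theorem [15, Th. 6.9.15], and 2° is a case of the theorem of Haver [6]. Assertion 3° is the gluing theorem for excisive triads [12, Sec. 10.7], applied to $(U_1;U_0\cap U_1,U_1)\to(Z;U_0,U_1)$.

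**Definition 2.1** A space $Z$ is *of type* $(Y,G)$ if it is the union of open sets $U_0,U_1$ such that $U_0$ is contractible, $U_1$ is homotopy equivalent to $Y$, and $U_0\cap U_1$ is homeomorphic to $G\times(0,1)$.

**Lemma 2.2** *Let $Z$ be of type $(Y,G)$.*

1° *If $G$ is weakly contractible, then there is a weak equivalence $Y\to Z$.*

2° *If $Y$ is contractible and $G$ has exactly two path components, then $H_1(Z)\cong\mathbb Z$.*

*Proof* Use Proposition 2.1 (3°) for 1°, and the Mayer–Vietoris sequence for 2°. □

## 3 Connectedness, Acyclicity and Contractibility

In this section, $K$ satisfies (3) and may be solid. Let $A\in\mathcal A$, and let $V\supseteq A$ be a finite dimensional subspace, equipped with an inner product. The cone $K_V:=\overline K\cap V$ is closed and pointed. Its dual cone $K_V^+\subseteq V$ therefore has nonempty interior, and this interior consists of the functionals that are positive on $K_V\setminus\{0\}$. Define

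$$\operatorname{Pos}_V(A):=\bigcup_{u\in\operatorname{int}K_V^+}\operatorname{argmin}_A\langle u,\cdot\rangle,\qquad S_A(y):=A\cap(y-\overline K).$$

The set $\operatorname{Pos}_V(A)$ is nonempty, and $S_A(y)$ is compact and convex for $y\in A$.

**Lemma 3.1** *Let $K$ satisfy (3).*

1° $\operatorname{Pos}_V(A)\subseteq\operatorname{Sol}(A,K)$.

2° *If (N1) holds and $y\in\operatorname{Sol}(A,K)$, then $S_A(y)\subseteq\operatorname{Sol}(A,K)$ and $(y-S_A(y))\cap N=\emptyset$.*

*Proof* 1° This is immediate for Eff and WEff. For the Henig concepts, the restrictions to $V$ of the elements of $K^\&$ form a nonempty convex set $\Lambda$, stable under positive multiples. Since $K^++K^\&\subseteq K^\&\subseteq K^+$, formula (1) shows that the dual cone of $\Lambda$ is $K_V$. Hence $\operatorname{cl}\Lambda=K_V^+$, and so $\Lambda\supseteq\operatorname{int}K_V^+$. Now apply (5).

2° Let $z\in S_A(y)$. For Eff and WEff, both claims follow from $A\cap(y-N)=\emptyset$ and $z-N\subseteq y-N$.

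For the Henig concepts, let $y\in\operatorname{WEff}(A,C)$ for a dilating cone $C$ of the relevant kind. Since $\overline K\subseteq\operatorname{acl}C$, we have $z-\operatorname{icor}C\subseteq y-\operatorname{icor}C$, so $z\in\operatorname{WEff}(A,C)$. Moreover, $y-z\in\operatorname{acl}C\setminus\operatorname{icor}C$. The functional given by (2) belongs to $K^\&$ and vanishes at $y-z$. Thus $y-z\notin N$. □

Contractions built from scalar minimization problems are a classical tool in this subject (cf. [9,10,13]). For a non-closed cone, such a homotopy need not start at the identity, and we have to work with one that is set-valued at time zero.

**Proposition 3.1** *Let $K$ satisfy (3), let $\operatorname{Pos}_V(A)\subseteq Z\subseteq A$, and assume that $S_A(y)\subseteq Z$ for all $y\in Z$.*

1° *The set $Z$ is path connected and acyclic.*

2° *If $A$, $Z$ and $K_V$ are semialgebraic, then $Z$ is contractible.*

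3° *If $\dim S_A(y)\le1$ for all $y\in Z$, then $Z$ is contractible.*

*Proof* We may assume $V\neq\{0\}$. Choose a basis $u_1,\dots,u_n$ of $V$ in $\operatorname{int}K_V^+$, and $\omega\in\mathbb R$ with $\langle u_i,\cdot\rangle+\omega>0$ on $A$ for all $i$. Put

$$\psi(z):=\sum_{i=1}^n(\langle u_i,z\rangle+\omega)^2,\qquad\delta(z):=\operatorname{dist}(z,-K_V)^2.$$

The function $\psi$ is strictly convex, and $\nabla\psi\in\operatorname{int}K_V^+$ on $A$. Also, $\psi(z)<\psi(y)$ for $y\in A$ and $z\in S_A(y)\setminus\{y\}$. The function $\delta$ is convex and differentiable, with $\nabla\delta\in K_V^+$.

For $y\in Z$ and $t\in(0,1]$, let $h(y,t)$ be the unique minimizer on $A$ of

$$z\mapsto t\psi(z)+(1-t)\delta(z-y). \tag{6}$$

By compactness and uniqueness, $h$ is continuous. The first order optimality condition gives $h(y,t)\in\operatorname{Pos}_V(A)\subseteq Z$. The point $z_*:=h(y,1)$ does not depend on $y$. Comparison with the points of $S_A(y)$ yields

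$$t\psi(h(y,t))+(1-t)\delta(h(y,t)-y)\le t\min_{S_A(y)}\psi. \tag{7}$$

Define $F(y,t):=\{h(y,t)\}$ for $t>0$, and $F(y,0):=S_A(y)$. By (7), the graph $W$ of $F$ is closed in $Z\times[0,1]\times A$. Again by (7), as $t\to0$, the point $h(y,t)$ tends to the unique minimizer of $\psi$ on $S_A(y)$. Consequently,

$$L(y):=\bigcup_{t\in[0,1]}F(y,t)$$

is a path connected subset of $Z$ that contains $y$ and $z_*$.

1° We have just shown that $Z$ is path connected. Since $A$ is compact, the projection $\pi:W\to Z\times[0,1]$ is a closed surjection with compact convex fibers. Consider the maps $j_0(y):=(y,0,y)$ and $j_1(y):=(y,1,z_*)$ from $Z$ to $W$. The maps $\pi j_0$ and $\pi j_1$ are homotopic. By Proposition 2.1 (1°), $j_0$ and $j_1$ induce the same map in Čech cohomology. Composing with the third coordinate $W\to Z$, we see that the identity of $Z$ induces the same map as a constant. Hence $Z$ is acyclic.

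2° Now $W$ and $Z\times[0,1]$ are semialgebraic, so $\pi$ is a homotopy equivalence by Proposition 2.1 (2°). Thus $j_0$ and $j_1$ are homotopic, and the identity of $Z$ is homotopic to a constant.

3° We claim that $\psi$ is injective on $L(y)$. Every $z\in L(y)$ minimizes $\delta(\cdot-y)$ on $\{z'\in A\mid\psi(z')=\psi(z)\}$. Therefore two points of $L(y)$ with the same value of $\psi$ also have the same value of $\delta(\cdot-y)$. If one of them is some $h(y,t)$, then both minimize (6), and they coincide. Otherwise both lie in $S_A(y)$. Since $y-S_A(y)$ is contained in a ray of $\overline K$, the two points are comparable, and they coincide by strict monotonicity of $\psi$. This proves the claim.

As $L(y)$ is connected, for each $s\in[0,1]$ there is exactly one point $H(y,s)\in L(y)$ with

$$\psi(H(y,s))=(1-s)\psi(y)+s\psi(z_*).$$

The graph of $L$ is closed in $Z\times A$, because $W$ is closed and $[0,1]$ is compact. Hence $H$ has a closed graph and takes values in the compact set $A$, so it is continuous. Finally, $H(y,0)=y$ and $H(y,1)=z_*$. □

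**Theorem 3.1** *Let $K$ satisfy (3), and let $A\in\mathcal A$.*

1° *The set $\operatorname{Sol}(A,K)$ is nonempty and path connected.*

2° *Under (N1), it is acyclic. If, in addition, $A$, $\operatorname{Sol}(A,K)$ and $\overline K\cap\operatorname{span}A$ are semialgebraic, then it is contractible.*

3° *Under (N2), it is contractible.*

*Proof* Under (N1), Lemma 3.1 allows us to apply Proposition 3.1 to $Z=\operatorname{Sol}(A,K)$. This gives 2°, and also 1° in that case. Now assume (N2), which implies (N1). For $y\in Z$, the convex set $y-S_A(y)\subseteq\overline K\setminus N$ cannot contain two linearly independent vectors. This gives 3°.

It remains to prove 1° for Eff without (N1). Nonemptiness follows from Lemma 3.1 (1°). For path connectedness, we use induction on $\dim A$. After a translation, $0\in A$. Put $V:=\operatorname{span}A$. If $K\cap V=\{0\}$, then $\operatorname{Eff}(A,K)=A$.

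Otherwise, the closed cone $K_1:=\operatorname{cl}(K\cap V)$ satisfies (3) and (N1). So $\operatorname{Eff}(A,K_1)$ is a path connected subset of $\operatorname{Eff}(A,K)$. Let $y\in\operatorname{Eff}(A,K)$. Separation in $V$ yields a nonzero linear functional that is nonnegative on $K_1$ and whose set $A_1$ of minimizers on $A$ contains $y$. Then $\dim A_1<\dim A$ and

$$y\in\operatorname{Eff}(A_1,K)\subseteq\operatorname{Eff}(A,K),$$
$$\emptyset\ne\operatorname{Eff}(A_1,K_1)\subseteq\operatorname{Eff}(A_1,K)\cap\operatorname{Eff}(A,K_1).$$

By induction, $y$ can be joined to $\operatorname{Eff}(A,K_1)$ within $\operatorname{Eff}(A,K)$. □

**Remark 3.1** If $K=\overline K$, then (N2) holds for Eff, PEff and $\operatorname{PEff}_c$. For Eff, this recovers the compact finite dimensional case of the known contractibility theorems [9,10,13]. Those works also treat unbounded or infinite dimensional sets, which we do not.

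## 4 Two Constructions over Polyhedra

In view of Lemma 2.2, we look for homotopically trivial sets $G$ lying over a given polyhedron. We first use the graph of a discontinuous function. We then replace the jumps by oscillations, in the manner of the Warsaw circle, to obtain a compact set.

Let $Y\subseteq\mathbb R^m$ be a connected compact polyhedron. Both lemmas below are trivial for a point, so assume $n:=\dim Y\ge1$. Fix a triangulation with skeleta $Y^{(j)}$, an ordering of its vertices, and a spanning tree $T$ of $Y^{(1)}$. Simplices are understood to be relatively open. The first vertex of a simplex $\sigma$ is denoted by $v_\sigma$.

**Lemma 4.1** *There is an upper semicontinuous semialgebraic function $c:Y\to[0,1]$ whose graph is contractible.*

*Proof* For a simplex $\sigma\not\subseteq T$, let $\lambda_\sigma$ be the barycentric coordinate belonging to $v_\sigma$, and put

$$c_\sigma(p):=1-\frac{\dim\sigma}{n}\,(1-\lambda_\sigma(p)),\qquad p\in\operatorname{cl}\sigma.$$

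Define $c:=1$ on $T$, and $c:=c_\sigma$ on each $\sigma\not\subseteq T$. Then $c_\sigma(v_\sigma)=c(v_\sigma)$.

On every other proper face $\rho$ of $\sigma$, we have $c_\sigma<c$. This is clear if $\rho\subseteq T$. If $\rho\not\subseteq T$ and $v_\sigma$ is a vertex of $\rho$, it follows from $v_\rho=v_\sigma$ and $\dim\rho<\dim\sigma$. In the remaining case, $c_\sigma=1-\dim\sigma/n<1-\dim\rho/n\le c$ on $\rho$.

Hence $c$ is upper semicontinuous. Moreover, the part of its graph over $\sigma\cup\{v_\sigma\}$ is a convex set that is closed in the graph. These finitely many parts meet each other, and the part $T\times\{1\}$, only at the points $(v_\sigma,1)$. Contracting each of them linearly to its point $(v_\sigma,1)$ deforms the graph onto the tree $T\times\{1\}$. □

**Lemma 4.2** *There are a compact polyhedron $Y'\subseteq\mathbb R^{m+1}$, homotopy equivalent to $Y$, and a compact weakly contractible set $G\subseteq Y'\times[-1,1]$ whose fibers over $Y'$ are nonempty intervals.*

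*Proof* Put $\Phi(t):=\{\sin(1/t)\}$ for $t>0$, and $\Phi(0):=[-1,1]$. With $d_i(p):=\operatorname{dist}(p,Y^{(i-1)})$, define

$$I(p):=\sum_{i=1}^n3^{-i}\Phi(d_i(p)),\qquad G_0:=\{(p,u)\mid p\in Y,\ u\in I(p)\}.$$

The set $G_0$ is compact. On a $j$-dimensional simplex, $I(p)=\mu_j(p)+[-r_j,r_j]$, where

$$\mu_j(p):=\sum_{i=1}^j3^{-i}\sin\frac1{d_i(p)},\qquad r_j:=\sum_{i=j+1}^n3^{-i}<\frac{3^{-j}}2. \tag{8}$$

We claim that every path $t\mapsto(p(t),u(t))$ in $G_0$ stays over a single simplex. Let $j$ be minimal such that the closed set $J:=\{t\in[0,1]\mid p(t)\in Y^{(j)}\}$ is nonempty. Then $\eta(t):=u(t)-\mu_j(p(t))$ is continuous on $[0,1]$.

Suppose that $J\ne[0,1]$. Then $j<n$, and $J$ has a boundary point $t_0$ relative to $[0,1]$. By the intermediate value theorem, $\sin(1/d_{j+1}(p(t)))$ takes both values $\pm1$ in every neighborhood of $t_0$. At such times, $\pm\eta(t)\ge3^{-j-1}-r_{j+1}>0$. This contradicts the continuity of $\eta$. Thus $p(t)$ stays in the union of the $j$-dimensional simplices, and therefore in one of them. The claim follows.

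Let $\Gamma$ be the tree obtained from $T$ by adding, for every $\sigma\not\subseteq T$, the segment from $v_\sigma$ to the barycenter of $\sigma$. For every simplex $\sigma$, the set $\Gamma\cap\sigma$ is nonempty and convex. Let $G_1$ be the part of $G_0$ over $\Gamma$. By the claim and (8), the path components of $G_0$ and of $G_1$ are their parts over the single simplices, and all of them are contractible. Hence the inclusion $G_1\to G_0$ is a weak equivalence.

Now put $Y':=(Y\times\{0\})\cup(\Gamma\times[0,1])$, which deforms onto $Y\times\{0\}$, and

$$G:=\{(p,t,u)\mid(p,t)\in Y',\ u\in I(p)\}\ \cup\ (\Gamma\times\{1\}\times[-1,1]).$$

This set is compact and has nonempty interval fibers. Its open subset $U_0:=\{t<1\}$ deforms onto $G_0$, and its open subset $U_1:=\{t>0\}$ deforms onto the contractible set $\Gamma\times\{1\}\times[-1,1]$. Their intersection is $G_1\times(0,1)$, so $U_0\cap U_1\to U_0$ is a weak equivalence. By Proposition 2.1 (3°), $G$ is weakly contractible. □

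## 5 Realization Results

Let $K$ satisfy (3), and fix $k\in\operatorname{icor}K$. Let $P\subseteq E$ be a finite dimensional subspace with $P\cap\operatorname{span}K=\{0\}$, equipped with a Euclidean norm $|\cdot|$. Let $Y\subseteq P$ be a nonempty compact polyhedron, and let $D\subseteq P$ be a compact convex set containing $Y$.

We use the lifting to a paraboloid that is familiar from Delaunay triangulations, namely $e(p):=p+|p|^2k$. For a convex combination $p=\sum_i\lambda_ip_i$ with positive weights,

$$\sum_i\lambda_ie(p_i)=e(p)+vk,\qquad v=\sum_i\lambda_i|p_i-p|^2\ge0, \tag{9}$$

and $v=0$ holds only if all $p_i$ equal $p$.

### 5.1 Failure of (N1)

**Proposition 5.1** *Assume that (N1) fails for $N=K\setminus\{0\}$. Let $G$ be the graph of an upper semicontinuous semialgebraic function $c:Y\to[0,1]$. Then there is a semialgebraic $A\in\mathcal A$ such that $\operatorname{Eff}(A,K)$ is semialgebraic and of type $(Y,G)$.*

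*Proof* Take $q,r$ as in Lemma 2.1 (2°). By (4), $\operatorname{span}\{q,r\}$ misses $\operatorname{icor}K$. In particular, $k,q,r$ are linearly independent. With $w:=q+2r$ and $\gamma\in[0,1]$, define

$$g_\gamma(s):=sw-\gamma s(1-s)q,$$
$$R_\gamma:=\{sw-tq\mid0\le s\le1,\ 0\le t\le\gamma s(1-s)\}.$$

The set $R_\gamma$ is convex, and $0\in R_\gamma\subseteq\overline K$. Put

$$A:=\operatorname{conv}\Big(e(D)\cup\bigcup_{p\in Y}\big(e(p)+R_{c(p)}\big)\Big).$$

This set is semialgebraic, and it is compact because $c$ is upper semicontinuous. By (9), each $y\in A$ has the form $e(p)+vk+z$ with $p\in D$, $v\ge0$ and $z\in\overline K\cap\operatorname{span}\{q,r\}$. If $v=0$, then $z\in R_{c(p)}$ for $p\in Y$, and $z=0$ for $p\notin Y$. We show that

$$\operatorname{Eff}(A,K)=e(D)\cup\{e(p)+g_\gamma(s)\mid(p,\gamma)\in G,\ s\in[0,1]\}. \tag{10}$$

A point with $v>0$ is dominated by $e(p)$. A point with $v=0$ outside the right-hand side can be moved within $A$ in the direction $-q$. This proves "$\subseteq$".

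Conversely, let $y=e(p)+z$ belong to the right-hand side, and suppose that $y-y'\in N$ for some $y'=e(p')+v'k+z'\in A$. Since $P\cap\operatorname{span}K=\{0\}$, we have $p'=p$. If $v'>0$, then $z-z'\in\operatorname{icor}K$, which is impossible. Hence $v'=0$, and $y\ne y'$ forces $p\in Y$.

With $\gamma=c(p)$, write $z=g_\gamma(s)$ and $z'=g_\gamma(s')+tq$, where $t\ge0$. Then

$$N\ni g_\gamma(s)-g_\gamma(s')=(s-s')(\theta q+2r),\qquad\theta:=1-\gamma(1-s-s')\in[0,2].$$

For $s\ge s'$, this contradicts Lemma 2.1 (2°). For $s<s'$, it contradicts the pointedness of $\overline K$. So (10) holds.

On the set (10), the parameters $p$ and $s$ are continuous functions of the point, with $s=0$ on $e(D)$. So is $\gamma$ where $0<s<1$. Put $U_0:=\{s<1\}$ and $U_1:=\{s>0\}$. Then $U_0\cap U_1\cong G\times(0,1)$. Moving $s$ linearly to $0$, with $(p,\gamma)$ fixed, deforms $U_0$ onto the contractible set $e(D)$. Moving $s$ linearly to $1$ deforms $U_1$ onto $e(Y)+w\cong Y$. These deformations are continuous at $s=0$ and $s=1$, respectively, because $g_\gamma(s)$ tends to $0$ and to $w$ uniformly in $\gamma$. □

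### 5.2 Failure of (N2)

**Proposition 5.2** *Assume that $(\operatorname{Sol},N)$ satisfies (N1) but not (N2). Let $G\subseteq Y\times[-1,1]$ be a compact set whose fibers over $Y$ are nonempty intervals. Then there is $A\in\mathcal A$ such that $\operatorname{Sol}(A,K)$ is of type $(Y,G)$.*

*Proof* Choose linearly independent $a,b\in\overline K$ with $a+b\notin N$. By (4), the vectors $k,a,b$ are linearly independent. Put $d:=a-b$, $w:=2(a+b)$ and $V:=P\oplus\operatorname{span}\{k,a,b\}$.

Let $\widehat G$ be the set of all $(p,u)$ such that $p\in D$ and $(p',u)\in G$ for some point $p'\in Y$ nearest to $p$. It is compact, it has nonempty fibers over $D$, and it agrees with $G$ over $Y$. Define

$$\beta(p,u):=e(p)+ud,\qquad\tau(p):=e(p)+w,$$
$$A_0:=\operatorname{conv}\beta(\widehat G),\qquad A:=\operatorname{conv}(A_0\cup\tau(Y)).$$

Since

$$\tau(p)-\beta(p,u)=(2-u)a+(2+u)b, \tag{11}$$

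we have $A\subseteq A_0+K_V$.

Each $y\in A$ can be written uniquely as $y=e(p)+vk+ud+sw$. Here $p\in D$, $v\ge0$, and $s\in[0,1]$ is the total weight of the points of $\tau(Y)$ in any convex combination representing $y$. Thus $A_0=A\cap\{s=0\}$. By (9) and the convexity of the fibers of $G$,

$$M:=A\cap\{v=0,\ s>0\}=\{(1-s)\beta(p,u)+s\tau(p)\mid(p,u)\in G,\ 0<s\le1\}. \tag{12}$$

Put $Z:=\operatorname{Sol}(A,K)$ and $B:=Z\cap A_0$.

*Step 1: $M\subseteq Z$ and $\beta(G)\subseteq B$.* Let $y=e(p)+z\in M$, where $z\in\operatorname{span}\{a,b\}$. Let $y'=e(p')+v'k+z'\in A$ be arbitrary, with $z'\in\operatorname{span}\{a,b\}$.

For Eff and WEff, suppose that $y-y'\in N$. Then $p'=p$, and (N1) gives $z-z'\in N$. For large $\lambda$, we have $\lambda(a+b)-(z-z')\in\overline K$. So (N1) gives $a+b\in N$, a contradiction.

For the Henig concepts, $a+b\notin N$ provides $x'\in K^\&$ with $x'(a)=x'(b)=0$ and $x'(k)=1$. Membership in $K^\&$ depends only on the values on $\operatorname{span}K$, so we may assume that $x'=-2\langle p,\cdot\rangle$ on $P$. Then

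$$x'(y')=|p'-p|^2+v'-|p|^2\ge x'(y), \tag{13}$$

and $y\in Z$ by (5).

In all cases, $\beta(G)\subseteq B$ now follows from $\tau(Y)\subseteq M$, (11) and Lemma 3.1 (2°).

*Step 2: $Z=B\cup M$.* Let $y\in A$ have $v>0$ and $s>0$. In a convex combination representing $y$, replace every $\tau(p_i)$ by some $\beta(p_i,u_i)$ with $(p_i,u_i)\in G$. This gives $y_0\in A_0$ with the same $p$ and $v$. By (11), $y-y_0=\alpha a+\alpha'b$ with $\alpha,\alpha'\ge s$.

Choose $(p,u_1)\in\widehat G$ and put $y_1:=\beta(p,u_1)$. Then $y_0-y_1=vk+\lambda d$ for some $\lambda\in\mathbb R$. For small $\varepsilon>0$,

$$y-\big((1-\varepsilon)y_0+\varepsilon y_1\big)=(\alpha+\varepsilon\lambda)a+(\alpha'-\varepsilon\lambda)b+\varepsilon vk\in\operatorname{icor}K.$$

Hence $y$ is not weakly efficient, and so $y\notin Z$.

*Step 3: $B$ is contractible.* We apply Proposition 3.1 (3°) to $A_0$ and $B$. From $A\subseteq A_0+K_V$ we get $\operatorname{Pos}_V(A_0)\subseteq\operatorname{Pos}_V(A)\cap A_0\subseteq B$. Lemma 3.1 (2°) gives $S_{A_0}(y)\subseteq B$ for $y\in B$.

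For such $y$, the convex set $y-S_{A_0}(y)$ lies in

$$\overline K\cap(P\oplus\operatorname{span}\{k,d\})=\overline K\cap\operatorname{span}\{k,d\},$$

and it misses $\operatorname{icor}K$. If it were two dimensional, it would contain points $z$ and $z-\varepsilon k$ with $\varepsilon>0$. Then $z\in\operatorname{icor}K$ by (1), a contradiction. Hence $\dim S_{A_0}(y)\le1$.

*Step 4: $Z$ is of type $(Y,G)$.* Put $U_0:=Z\cap\{s<1\}$ and $U_1:=Z\cap\{s>0\}=M$. The parametrization in (12) embeds $G\times[0,1)$ as a closed subset of $U_0$. This subset meets the closed subset $B$ exactly in $\beta(G)$. Thus $U_0\cap U_1\cong G\times(0,1)$. Sliding along the segments in (12) deforms $U_0$ onto $B$, and $U_1$ onto $\tau(Y)\cong Y$. □

### 5.3 The Classification for Non-solid Cones

**Theorem 5.1** *Let $K$ satisfy (3) and be non-solid, and let $(\operatorname{Sol},N)$ be one of the pairs in Sect. 2.2. Let $Y$ be any connected compact polyhedron in $\mathbb R^m$, where $m+1\le\operatorname{codim}K$. Exactly one of the following cases occurs.*

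1° *Condition (N2) holds. Then $\operatorname{Sol}(A,K)$ is contractible for all $A\in\mathcal A$.*

2° *Condition (N1) holds and (N2) fails. Then $\operatorname{Sol}(A,K)$ is path connected and acyclic for all $A\in\mathcal A$. For some $A\in\mathcal A$, we have $H_1(\operatorname{Sol}(A,K))\cong\mathbb Z$. For some $A\in\mathcal A$, there is a weak equivalence $Y\to\operatorname{Sol}(A,K)$.*

3° *Condition (N1) fails, so that $\operatorname{Sol}=\operatorname{Eff}$. Then $\operatorname{Eff}(A,K)$ is path connected for all $A\in\mathcal A$. For some semialgebraic $A\in\mathcal A$, it has $H_1\cong\mathbb Z$ and is not acyclic. For some semialgebraic $A\in\mathcal A$, it is homotopy equivalent to $Y$.*

*In particular, the sets $\operatorname{Sol}(A,K)$, $A\in\mathcal A$, are all acyclic if and only if (N1) holds. They are all contractible, or equivalently all simply connected, if and only if (N2) holds.*

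*Proof* By Lemma 2.1, the three cases are exhaustive and mutually exclusive. The statements about all $A\in\mathcal A$ are contained in Theorem 3.1.

Since $K$ is not solid, we can choose $P$ with $\dim P=1$ and use the polyhedron $[0,1]$. In case 2°, apply Proposition 5.2 to the topologist's sine curve

$$\Sigma:=\operatorname{cl}\{(p,\sin(1/p))\mid0<p\le1\}.$$

In case 3°, apply Proposition 5.1 to the function with $c(0)=1$ and $c=0$ on $(0,1]$. Both choices of $G$ have exactly two path components, so Lemma 2.2 (2°) gives $H_1\cong\mathbb Z$. In case 3°, the efficient set is semialgebraic, so its first Čech cohomology group is $\mathbb Z$ as well.

Next choose $P$ with $\dim P=m+1$. In case 2°, apply Proposition 5.2 to the pair $(Y',G)$ from Lemma 4.2. In case 3°, apply Proposition 5.1 to the function from Lemma 4.1. Lemma 2.2 (1°) yields a weak equivalence from $Y$ to the solution set. In case 3°, both spaces are semialgebraic, so it is a homotopy equivalence. □

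Call $K$ *strictly convex* if the sum of any two linearly independent vectors of $\overline K$ lies in $\operatorname{icor}K$. Writing out (N2) gives the following criteria.

**Corollary 5.1** *Let $K$ satisfy (3) and be non-solid.*

1° *The set $\operatorname{WEff}(A,K)$ is contractible for all $A\in\mathcal A$ if and only if $K$ is strictly convex.*

2° *Let $K^\&\neq\emptyset$. The set $\operatorname{PEff}(A,K)$ is contractible for all $A\in\mathcal A$ if and only if no element of $K^\&$ vanishes at two linearly independent vectors of $\overline K$. The same holds for $\operatorname{PEff}_c(A,K)$.*

**Example 5.1** Lorentz cones and closed pointed cones of dimension at most two are strictly convex. This covers the cones in [5, Ex. 5.1–5.4]. In contrast, let $K:=\{0\}\times\mathbb R^3_+$, and let $A\subseteq\mathbb R^4$ be the convex hull of the points

$$(p,\ p^2,\ p^2+u,\ p^2-u)\quad\text{and}\quad(p,\ p^2,\ p^2+2,\ p^2+2),\qquad(p,u)\in\Sigma.$$

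This is the set of Proposition 5.2 for $D=Y=[0,1]$, so $H_1(\operatorname{WEff}(A,K))\cong\mathbb Z$.

The cone $L^\infty_+[0,1]\subseteq L^2[0,1]$ satisfies (3), has infinite codimension and is not strictly convex. Its weakly efficient sets therefore realize all connected compact polyhedra up to weak equivalence.

The next example shows that a single cone can display all three cases.

**Example 5.2** Regard $\mathbb R^3$ as a subspace of an infinite dimensional space $E$, and put

$$K:=\{y\in\mathbb R^3_+\mid y_1>0\ \text{ or }\ y_3\ge y_2\}.$$

Then $\overline K=\mathbb R^3_+$. Every $x'\in K^\&$ is positive at $(1,0,0)$ and $(0,0,1)$, so both Henig concepts fall under case 1°. Weak efficiency falls under case 2°. Pareto efficiency falls under case 3°, since $(0,1,1)\in K$ and $(0,1,1)+(0,1,0)\notin K$. Thus the Henig sets are always contractible, although the Pareto set can have the homotopy type of any connected compact polyhedron.

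**Remark 5.1** By Theorem 3.1 (2°), the non-contractible examples in case 2° cannot be replaced by ones in which $A$, $\overline K\cap\operatorname{span}A$ and the solution set are all semialgebraic. In this sense, the oscillations in Lemma 4.2 are unavoidable.

### 5.4 The Natural Ordering Cone

For a solid cone, there is no nonzero subspace $P$ as above. For the natural ordering cone, the construction of Sect. 5.2 nevertheless works once $A_0$ is enlarged.

**Theorem 5.2**

1° *There is a compact convex set $A\subseteq\mathbb R^4$ with $H_1(\operatorname{WEff}(A,\mathbb R^4_+))\cong\mathbb Z$.*

2° *For every connected compact polyhedron $Y\subseteq\mathbb R^m$, there are a compact convex set $A\subseteq\mathbb R^{m+4}$ and a weak equivalence $Y\to\operatorname{WEff}(A,\mathbb R^{m+4}_+)$.*

3° *Every finitely presented group is the fundamental group of $\operatorname{WEff}(A,\mathbb R^9_+)$ for some compact convex set $A\subseteq\mathbb R^9$.*

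*Proof* Every finitely presented group is the fundamental group of a connected compact polyhedron of dimension at most two, and such a polyhedron embeds in $\mathbb R^5$. So 3° follows from 2°.

Let $Y\subseteq P:=\mathbb R^\nu$ and $G$ be as in Proposition 5.2. We construct a weak Pareto set of type $(Y,G)$ in $\mathbb R^{\nu+3}$. Assertions 1° and 2° then follow from Lemma 2.2, applied to $([0,1],\Sigma)$ and to the pair from Lemma 4.2.

Let $E:=P\oplus\mathbb R^3$, with a basis $k,a,b$ of the second summand, and write $y=p+\kappa k+\alpha a+\alpha'b$. Let $D\subseteq P$ be a closed ball of radius $\varrho$ about $0$ that contains $Y$ in its interior. Choose a $\nu$-simplex with vertices $\xi_0,\dots,\xi_\nu$ that contains $2D$ in its interior. The functionals

$$\kappa-\langle\xi_j,p\rangle\quad(j=0,\dots,\nu),\qquad\kappa+\alpha,\qquad\kappa+\alpha'$$

form a basis of $E'$. They identify the cone $K$ on which all of them are nonnegative with $\mathbb R^{\nu+3}_+$. We have $k\in\operatorname{int}K$ and $a,b\in K$.

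Define $e,d,w,\beta,\tau,A_0,A,M$ and the coordinates $v,s$ by the same formulas as before. Then (9), (11) and (12) remain valid. Put $E_0:=\{s=0\}=\{\alpha+\alpha'=0\}$ and $K_0:=K\cap E_0$.

For $p_0\in D$, the functional $x'_{p_0}:=\kappa-2\langle p_0,p\rangle$ is a combination of the first $\nu+1$ basis functionals with positive coefficients. Hence it belongs to $K^+$, it vanishes on $K$ only on $\mathbb R_+a+\mathbb R_+b$, and it is positive on $K_0\setminus\{0\}$. In particular, this applies to $\kappa=x'_0$. The sets

$$A_1:=(A_0+K_0)\cap\{\kappa\le\varrho^2\}\supseteq A_0,\qquad\widehat A:=\operatorname{conv}(A_1\cup\tau(Y))$$

are therefore compact and convex. Put $Z:=\operatorname{WEff}(\widehat A,K)$ and $B:=Z\cap E_0$.

Since $\widehat A\cap E_0=A_1$ and $\widehat A\subseteq A_1+K$, we have $B=\operatorname{WEff}(A_1,K)$. The vector $k$ is interior to $K_0$ in $E_0$, and $\kappa\ge0$ on the closed convex set $A_0+K_0$. So this set is the epigraph, in the direction $k$, of a finite convex function $\varphi$ on $P\oplus\mathbb Rd$. A point of $A_1$ above the graph of $\varphi$ can be moved within $A_1$ in the direction $-k$. Conversely, a point of $A_1\cap(A_1+\operatorname{int}K)$ is interior to the epigraph. Thus $B$ is the graph of the continuous function $\varphi$ over the convex set $\{\varphi\le\varrho^2\}$, and $B$ is contractible.

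As in (13), every point of $M\cup\beta(G)$ with $P$-coordinate $p_0$ minimizes $x'_{p_0}$ on $\widehat A$. Hence $M\cup\beta(G)\subseteq Z$.

Conversely, let $y\in Z$ have $s>0$. By linear scalarization [5, Prop. 5.1], $y$ minimizes on $\widehat A$ some $x'\in K^+$ with $x'(k)=1$. Write $y$ as a convex combination, with positive weights, of points of $A_1\cup\tau(Y)$. All these points minimize $x'$, and one of them is some $\tau(p_0)$. By (11), $x'(a)=x'(b)=0$, so $x'=\kappa-\langle\xi,p\rangle$ for some $\xi\in P$.

Comparison with $\beta(\widehat G)$ shows that $p_0$ minimizes $|p|^2-\langle\xi,p\rangle$ on $D$. As $p_0\in\operatorname{int}D$, we get $\xi=2p_0$, that is, $x'=x'_{p_0}$. This functional is positive on $K_0\setminus\{0\}$, so its minimizers in $A_1$ lie in $A_0$. Therefore $y\in A$, and (13) gives $v=0$. Thus $y\in M$.

We have shown that $Z=B\cup M$, where $B$ is contractible and contains $\beta(G)$. Step 4 in the proof of Proposition 5.2 now shows that $Z$ is of type $(Y,G)$. □

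**Remark 5.2** Luc [9] characterizes by local contractibility the weakly efficient sets that are retracts of the convex image set. Theorem 5.2 shows how much can happen without this local property. Even for the natural ordering cone, every connected compact polyhedron occurs as a weak homotopy type, although the Čech cohomology remains trivial by Theorem 3.1.

## 6 Conclusions

We studied the solution sets of [5] for finite dimensional compact convex image sets and relatively solid cones with pointed algebraic closure. For non-solid cones, (N1) characterizes acyclicity and (N2) characterizes contractibility. In infinite codimension, the failure of (N2) produces all connected compact polyhedra up to weak equivalence, and the failure of (N1) produces them up to homotopy equivalence.

For solid cones, both conditions remain sufficient, and Theorem 5.2 shows that the same phenomena occur for the natural ordering cone. We have not classified the solid cones. It also remains open which homotopy types occur in a fixed finite codimension, and how the results extend to unbounded or infinite dimensional image sets.
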